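\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb, amsmath, amsthm, enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfzr}{\mathbf{0}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\tild}{\tilde{d}}

\title{An Elementary Convergence Proof for\\ Formation-Controlled Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formation-controlled dimensionality reduction embeds data by moving points according to the errors in their distances to neighbors. Jeong, Jung and Lee derived the convergence of this motion from the \L ojasiewicz gradient inequality. We give a short proof that needs no gradient inequality, only calculus, characteristic polynomials and factorization of polynomials in two variables. The proof also covers solutions whose neighbor points merge in the limit, where the original argument does not apply. Two examples show that a sign in the original convergence statement and the threshold in the accompanying well-posedness theorem are incorrect. We correct both, the latter with the optimal order in the number of edges.

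\smallskip
\noindent\textbf{Keywords.} Dimensionality Reduction, Formation Control, Gradient Flow, Convergence
\end{abstract}

\tableofcontents

\section{Introduction}
Dimensionality reduction replaces points of a high dimensional space by points of a low dimensional one with similar geometry. One way to find them is to treat them as mobile agents, each correcting its distances to a few neighbors. Jeong, Jung and Lee~\cite{JJL} built a dynamical system on this idea. Its output is the limiting configuration, so the basic question is whether the limit exists.

Their main result~\cite[Theorem 4.9]{JJL} says that, under the control of neighbor points, the positions converge, the velocities tend to zero, and the distance errors converge. The proof traps the solution near an accumulation point by the \L ojasiewicz gradient inequality. This deep theorem on analytic functions is quoted, and it carries the main difficulty. Moreover, the potential is not analytic where two neighbors coincide, and the accumulation point can be of this kind.

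In this paper, we prove the theorem from first principles. We write the potential as a cubic polynomial in more variables, and choose on each level a point where the gradient is smallest. The coordinates of these points are limits of eigenvalues of polynomial matrices, so the points lie on finitely many curves of finite length. The solution is no longer than these curves together. The whole argument takes about two pages and uses no theory of semialgebraic or subanalytic sets.

Two statements of~\cite{JJL} need correction. First, the limits of the errors are printed as elements of $\mbR_{\ge0}$. The proof there does not address this sign, and the limits can be negative. We prove all the other assertions of the convergence theorem under the original hypotheses. Second, the well-posedness theorem~\cite[Theorem 4.6]{JJL} is false with its stated threshold. We prove it in a few lines with a corrected threshold.

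Section 2 discusses earlier proofs and the origin of our ideas. Section 3 recalls the model and gives its polynomial form. Well-posedness and convergence are proved in Section 4. The two examples appear in Section 5, and Section 6 contains closing remarks.

\section{Related Methods}
For an analytic function $f$ and a point $\bfz_0$, the gradient inequality of \L ojasiewicz~\cite{Loj} provides $C>0$ and $0<\alpha<1$ such that
\[
|f(\bfz)-f(\bfz_0)|^{\alpha}\le C\Vert\nabla f(\bfz)\Vert\quad\text{near }\bfz_0 .
\]
It implies that bounded gradient trajectories have finite length, and it is used this way in~\cite{JJL}, following~\cite{HLX}. Its standard proofs rest on subanalytic geometry or resolution of singularities; see~\cite{Feehan}. For up to three variables, a proof by Weierstrass preparation and Puiseux series is given in~\cite[Appendix A]{Yoshizawa}. The extensions by Kurdyka~\cite{Kurdyka} and by Bolte, Daniilidis and Lewis~\cite{BDL} would give finite length for our model even when neighbors merge, at the cost of o-minimal or subanalytic theory.

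The closest approach to ours compares a trajectory with the \emph{talweg}, the set of points that minimize $\Vert\nabla f\Vert$ on their level. This idea belongs to Kurdyka~\cite{Kurdyka} and D'Acunto and Kurdyka~\cite{DK}. A concise version is given by Daniilidis and Drusvyatskiy~\cite[Theorem 4.4]{DD}. It uses the definability of the talweg, which for polynomials is a consequence of the Tarski--Seidenberg theorem, together with definable selection, stratification and a Sard theorem.

We keep the comparison and replace these tools by one eigenvalue computation. The device comes from polynomial optimization, where Hanzon and Jibetean~\cite{HJ} add high even powers of the variables to turn the first order conditions into an eigenvalue problem. Koll\'ar~\cite{Kollar} also uses a perturbation to place minimizers on an algebraic curve. Finally, treating directions as auxiliary variables, and viewing the potential as a quadratic minus a convex function, are familiar from majorization in multidimensional scaling~\cite{deLeeuw}. Our contribution is to combine these ideas into a self-contained proof.

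\section{The Model and Its Polynomial Form}
Let $\bfy=(\bfy_1,\ldots,\bfy_n)\in\mbR^{nd}$. As in~\cite[Section 4]{JJL}, the neighbor sets $\mcN_i$ are symmetric and define a connected graph, and the target distances satisfy $d_{ij}=d_{ji}\ge d_m>0$. We list each edge once, in $\mcE=\{(i,j): i<j,\ j\in\mcN_i\}$. The errors and the directions are
\begin{equation}\label{eq:eu}
e_{ij}=d_{ij}-\Vert\bfy_i-\bfy_j\Vert,\qquad
\bfu_{ij}=\frac{\bfy_i-\bfy_j}{\Vert\bfy_i-\bfy_j\Vert}.
\end{equation}
The control of neighbor points is the system
\begin{equation}\label{eq:local}
\dot\bfy_i=\sum_{j\in\mcN_i}e_{ij}\bfu_{ij}=-\nabla_{\bfy_i}\phi,
\qquad \phi(\bfy)=\frac12\sum_{(i,j)\in\mcE}e_{ij}^2 .
\end{equation}

The well-posedness theorem concerns a larger system, with symmetric sets $\mcR_i$ of remote points, disjoint from $\mcN_i\cup\{i\}$:
\begin{equation}\label{eq:full}
\dot\bfy_i=\sum_{j\in\mcN_i}e_{ij}\bfu_{ij}
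+\lambda\sum_{j\in\mcR_i}f_\varepsilon\big(\tild_{ij}-\Vert\bfy_i-\bfy_j\Vert\big)\bfu_{ij}.
\end{equation}
Here $0<\lambda\le1$ and $\tild_{ij}=\tild_{ji}\ge d_m$. The function $f_\varepsilon$ is smooth and satisfies $f_\varepsilon(x)\ge x_+=\max(0,x)$, with equality for $|x|>\varepsilon$. This system is $\dot\bfy=-\nabla\Phi$, where
\[
\Phi(\bfy)=\phi(\bfy)+\lambda\sum_{i<j,\ j\in\mcR_i}G\big(\tild_{ij}-\Vert\bfy_i-\bfy_j\Vert\big),
\qquad G(x)=\int_{-\infty}^x f_\varepsilon\ge\frac{x_+^2}{2}.
\]
It reduces to \eqref{eq:local} when all $\mcR_i$ are empty. A \emph{collision} is an equality $\bfy_i=\bfy_j$ with $j\in\mcN_i\cup\mcR_i$. The right hand sides are undefined at collisions and smooth elsewhere. As in~\cite{JJL}, solutions are classical, so they contain no collision. We allow them to approach one as $t\to\infty$.

To remove the singularity, we regard $\bfu_{ij}\in\mbR^d$ and $e_{ij}\in\mbR$, $(i,j)\in\mcE$, as independent variables of the cubic polynomial
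\begin{equation}\label{eq:cubic}
P(\bfy,\bfu,\bfe)=\frac12\sum_{(i,j)\in\mcE}
\Big(\Vert\bfy_i-\bfy_j-d_{ij}\bfu_{ij}\Vert^2+d_{ij}e_{ij}\big(1-\Vert\bfu_{ij}\Vert^2\big)\Big).
\end{equation}
At the values \eqref{eq:eu}, we have $\Vert\bfu_{ij}\Vert=1$ and $\bfy_i-\bfy_j-d_{ij}\bfu_{ij}=-e_{ij}\bfu_{ij}$. Thus
\[
\nabla_{\bfy_i}P=-\sum_{j\in\mcN_i}e_{ij}\bfu_{ij},\quad
\nabla_{\bfu_{ij}}P=d_{ij}e_{ij}\bfu_{ij}-d_{ij}e_{ij}\bfu_{ij}=\bfzr,\quad
\partial_{e_{ij}}P=0,
\]
and so, at these values,
\begin{equation}\label{eq:lift}
P=\phi\quad\text{and}\quad\Vert\nabla P\Vert=\Vert\nabla\phi\Vert .
\end{equation}

\section{Mathematical Properties of the Model}
We begin with boundedness and well-posedness.

\begin{lem}\label{lem:bounded}
A solution of \eqref{eq:full}, and in particular of \eqref{eq:local}, stays in the compact set
\[
K=\Big\{\bfy:\ \Phi(\bfy)\le\Phi(\bfy(0)),\ \sum_i\bfy_i=\sum_i\bfy_i(0)\Big\}.
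\]
\end{lem}

\begin{proof}
We have $\frac{d}{dt}\Phi=-\Vert\dot\bfy\Vert^2\le0$, and $\sum_i\dot\bfy_i=\bfzr$ because $\bfu_{ji}=-\bfu_{ij}$. The set $K$ is closed. On $K$, the bound on $\phi\le\Phi$ bounds the distances between neighbors, and hence all distances by connectedness. Since the centroid is fixed, $K$ is bounded.
\end{proof}

\begin{thm}\label{thm:wellposed}
The system \eqref{eq:full} is globally well-posed for initial data with $\Phi(\bfy(0))<\lambda d_m^2/2$. This condition holds if $\varepsilon<\varepsilon_1\le d_m\sqrt{\lambda/|\mcE|}$ and, at $t=0$,
\begin{equation}\label{eq:initial}
|e_{ij}|<\varepsilon_1\ \ (j\in\mcN_i),\qquad
\Vert\bfy_i-\bfy_j\Vert-\tild_{ij}>\varepsilon_1\ \ (j\in\mcR_i).
\end{equation}
\end{thm}

\begin{proof}
All terms of $\Phi$ are nonnegative, and a collision contributes at least $\lambda d_m^2/2$. Hence the vector field is smooth near the compact set $K$, which the solution cannot leave. The solution is therefore global and unique, and depends continuously on the initial data. Under \eqref{eq:initial} the remote terms vanish, so $\Phi(\bfy(0))<|\mcE|\varepsilon_1^2/2\le\lambda d_m^2/2$.
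\end{proof}

We turn to convergence, for which no smallness is assumed. The next lemma is the main step. All polynomials have real coefficients.

\begin{lem}\label{lem:algebraic}
Let $P$ be a polynomial on $\mbR^N$ and let $S=\{\bfz:\Vert\bfz\Vert=R\}$. There is a nonzero polynomial $q(s,x)$ such that, for every $s\in P(S)$, some minimizer $\theta(s)$ of $\Vert\nabla P\Vert$ on $S\cap\{P=s\}$ satisfies
\[
q\big(s,\theta_k(s)\big)=0,\qquad k=1,\ldots,N.
\]
\end{lem}

\begin{proof}
Put $c(\bfz)=(P(\bfz)-s)^2+(\Vert\bfz\Vert^2-R^2)^2$ and $H=\mu^2c+\mu\Vert\nabla P\Vert^2$. Fix an odd integer $m$ that is at least the degree of $H$ in $\bfz$. For $\mu>0$, the function $H+\frac1{m+1}\sum_kz_k^{m+1}$ is coercive, so it has a global minimizer $\bfz^\mu\in\mbR^N$. This point solves
\begin{equation}\label{eq:critical}
z_k^m=-\partial_{z_k}H,\qquad k=1,\ldots,N.
\end{equation}
The right hand sides have degree less than $m$ in $\bfz$. Thus, substituting \eqref{eq:critical} into a monomial with an exponent at least $m$ lowers its total degree. By repetition, every monomial reduces to a combination of those with all exponents less than $m$, with coefficients in $\mbR[\mu,s]$. Let $\bfb(\bfz)$ be the column vector of these $m^N$ monomials. We obtain square matrices $A_k(\mu,s)$ with polynomial entries such that
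\[
z_k\bfb(\bfz)=A_k(\mu,s)\bfb(\bfz)\quad\text{whenever \eqref{eq:critical} holds}.
\]
One entry of $\bfb$ is $1$, so $z_k$ is an eigenvalue of $A_k(\mu,s)$. Hence every coordinate of $\bfz^\mu$ is a root $x$ of
\[
Q(\mu,s,x)=\prod_{k=1}^N\det\big(xI-A_k(\mu,s)\big).
\]
This polynomial is monic in $x$, so it is nonzero. Let $q(s,x)\mu^L$ be its leading term in $\mu$.

Now fix $s\in P(S)$, and let $\bfz^*$ minimize $\Vert\nabla P\Vert$ on $\{c=0\}=S\cap\{P=s\}$. Comparing $\bfz^\mu$ with $\bfz^*$ and dividing by $\mu$, we get
\[
\mu\,c(\bfz^\mu)+\Vert\nabla P(\bfz^\mu)\Vert^2\le\Vert\nabla P(\bfz^*)\Vert^2+O(1/\mu).
\]
As $\mu\to\infty$, it follows that $c(\bfz^\mu)\to0$, so $\bfz^\mu$ stays bounded. By the same inequality, any subsequential limit $\theta(s)$ minimizes $\Vert\nabla P\Vert$ on $\{c=0\}$. Passing to the limit in $\mu^{-L}Q(\mu,s,z_k^\mu)=0$ gives $q(s,\theta_k(s))=0$.
\end{proof}

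To describe the roots of $q$, we recall a textbook fact~\cite[Section 1.6]{Fulton}.

\begin{lem}\label{lem:coprime}
Two coprime polynomials $p,q\in\mbR[s,x]$ have finitely many common zeros.
\end{lem}

\begin{proof}
By Gauss's lemma they are coprime in $\mbR(s)[x]$. Euclid's algorithm, after clearing denominators, gives $ap+bq=r(s)$ with polynomials $a,b$ and $r\ne0$. So only finitely many values of $s$ occur, and the same holds for $x$.
\end{proof}

\begin{lem}\label{lem:roots}
Let $q(s,x)$ be a nonzero polynomial and $R>0$. There are finitely many monotone $C^1$ functions $\xi$, each from an open interval to $[-R,R]$, such that for all but finitely many $s$, every root of $q(s,\cdot)$ in $[-R,R]$ is one of the values $\xi(s)$.
\end{lem}

\begin{proof}
Treating each factor separately, we may assume that $q$ is irreducible. The claim is clear if $q$ involves only one variable. Otherwise $q$ divides none of $\partial_sq$, $\partial_xq$ and $x^2-R^2$, so it shares finitely many zeros with them by Lemma~\ref{lem:coprime}. Remove the $s$-coordinates of these zeros from $\mbR$. Over each remaining interval, the roots in $[-R,R]$ are simple and differ from $\pm R$. By compactness and the implicit function theorem their number is constant, and in increasing order they are $C^1$ functions of $s$. Their derivatives $-\partial_sq/\partial_xq$ never vanish.
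\end{proof}

We can now make the comparison with the talweg.

\begin{prop}\label{prop:length}
Let $P$ be a polynomial, and let $\bfz:[0,\infty)\to\mbR^N$ be a bounded $C^1$ curve with
\[
\frac{d}{dt}P(\bfz(t))=-\Vert\nabla P(\bfz(t))\Vert^2<0 .
\]
Then $\int_0^\infty\Vert\nabla P(\bfz(t))\Vert\,dt<\infty$.
\end{prop}

\begin{proof}
Take $R>\sup_t\Vert\bfz(t)\Vert$. By appending the coordinate $(R^2-\Vert\bfz(t)\Vert^2)^{1/2}$, on which $P$ does not depend, we may assume that the curve lies on the sphere $S$ of radius $R$. Take $q$ and $\theta$ from Lemma~\ref{lem:algebraic}. Each $N$-tuple of functions from Lemma~\ref{lem:roots} defines a $C^1$ curve $\gamma$ on the intersection of their domains. There are finitely many such curves, and their coordinates are monotone and bounded. Therefore
\[
\rho(s)=\sum_\gamma\Vert\gamma'(s)\Vert
\]
is integrable on $\mbR$, where each term is zero outside its domain.

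For all but finitely many $s\in P(S)$, we have $\theta(s)=\gamma(s)$ for some $\gamma$, and then $s$ belongs to $T_\gamma=\{s:P(\gamma(s))=s\}$. The set $T_\gamma$ has at most countably many isolated points, and $(P\circ\gamma)'=1$ at its other points. Hence, for all but countably many $s\in P(S)$,
\[
1=\big\langle\nabla P(\theta(s)),\gamma'(s)\big\rangle\le\Vert\nabla P(\theta(s))\Vert\,\rho(s).
\]
We apply this to the strictly decreasing function $s(t)=P(\bfz(t))$. By the minimality of $\theta$, we have $1\le\Vert\nabla P(\bfz(t))\Vert\,\rho(s(t))$ for all but countably many $t$. Consequently,
\[
\int_0^\infty\Vert\nabla P(\bfz(t))\Vert\,dt
\le\int_0^\infty\rho(s(t))\,|\dot s(t)|\,dt
\le\int_{\mbR}\rho(s)\,ds<\infty.\qedhere
\]
\end{proof}

The main theorem follows.

\begin{thm}\label{thm:main}
Every solution $\bfy:[0,\infty)\to\mbR^{nd}$ of \eqref{eq:local} has finite length. As $t\to\infty$, for each $i=1,\ldots,n$,
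\begin{enumerate}[(i)]
\item $\bfy_i$ converges to a point $\bfy_i^\infty\in\mbR^d$;
\item $\dot\bfy_i\to\bfzr$;
\item $e_{ij}\to e_{ij}^\infty=d_{ij}-\Vert\bfy_i^\infty-\bfy_j^\infty\Vert$ for every $j\in\mcN_i$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\dot\bfy$ vanishes at some time, the solution is constant by uniqueness. Otherwise, let $\bfz=(\bfy,\bfu,\bfe)$ be given by \eqref{eq:eu}, and let $P$ be the cubic \eqref{eq:cubic}. The curve $\bfz$ is bounded by Lemma~\ref{lem:bounded}. By \eqref{eq:lift},
\[
\Vert\nabla P(\bfz)\Vert=\Vert\dot\bfy\Vert\quad\text{and}\quad
\frac{d}{dt}P(\bfz)=\frac{d}{dt}\phi(\bfy)=-\Vert\dot\bfy\Vert^2<0.
\]
Proposition~\ref{prop:length} gives $\int_0^\infty\Vert\dot\bfy\Vert\,dt<\infty$. This proves (i), and (iii) follows by continuity of the norm.

For (ii), note that $\frac12(d_{ij}-\Vert\bfv\Vert)^2$ is $\frac12\Vert\bfv\Vert^2$ minus a convex function of $\bfv$. Its Hessian at $\bfv\ne\bfzr$ is thus at most the identity. Since $\ddot\bfy=-\nabla^2\phi\,\dot\bfy$, we obtain
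\[
-\frac12\frac{d}{dt}\Vert\dot\bfy\Vert^2
=\langle\nabla^2\phi\,\dot\bfy,\dot\bfy\rangle
\le\sum_{i<j}\Vert\dot\bfy_i-\dot\bfy_j\Vert^2\le n\Vert\dot\bfy\Vert^2 .
\]
Hence $\Vert\dot\bfy(t+\tau)\Vert\ge e^{-n\tau}\Vert\dot\bfy(t)\Vert$ for $\tau\ge0$. Integration in $\tau$ yields
\[
\Vert\dot\bfy(t)\Vert\le n\int_t^\infty\Vert\dot\bfy(\tau)\Vert\,d\tau\longrightarrow0.\qedhere
\]
\end{proof}

If the limit has no collision, then (ii) and continuity show that it is an equilibrium of \eqref{eq:local}.

\section{Examples}
The examples in this section justify the two corrections to~\cite{JJL}; the proofs above do not depend on them. In both, two vertices $a,b$ are joined by an edge and by several internally disjoint paths. We take $d_{ij}=d_m=\lambda=1$ and $\mcR_i=\emptyset$. The points $\bfy_i$ start on a coordinate axis of $\mbR^d$, where they remain by uniqueness, and we write them as scalars $y_i$.

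Such distances do come from data. If $A$ is the adjacency matrix of a graph and $0<\beta<1/n$, then $I+\beta A$ is positive definite, so it is the Gram matrix of $n$ points in $\mbR^n$. Their squared distances are $2-2\beta$ on edges and $2$ on other pairs. After scaling, the graph is an $\epsilon$-neighborhood graph with edges of length $1$.

\begin{exa}[A collision in the limit and a negative error]
Take three paths of three edges. On each path $a,v,w,b$, put
\[
y_a=-h,\quad y_v=\tfrac43-h,\quad y_w=\tfrac23+h,\quad y_b=h,
\qquad h(t)=\tfrac14e^{-2t}.
\]
There is no collision for $t\ge0$, and
\[
e_{ab}=1-2h,\quad e_{av}=-\tfrac13,\quad e_{vw}=\tfrac13+2h,\quad e_{wb}=\tfrac13 .
\]
The right hand sides of \eqref{eq:local} at $a,v,w,b$ are, respectively,
\[
-e_{ab}-3e_{av}=2h,\quad e_{av}+e_{vw}=2h,\quad e_{wb}-e_{vw}=-2h,\quad e_{ab}-3e_{wb}=-2h .
\]
So this is a global solution. Since $e_{av}^\infty=-1/3$, the set $\mbR_{\ge0}$ in~\cite[Theorem 4.9(iii)]{JJL} must be replaced by $\mbR$. Also $y_a^\infty=y_b^\infty$, so $\phi$ is not differentiable at the limit, and the analytic gradient inequality cannot be applied to $\phi$ there.
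\end{exa}

\begin{exa}[A collision in finite time]
In~\cite[Theorem 4.6]{JJL}, global well-posedness is asserted under \eqref{eq:initial} whenever
\begin{equation}\label{eq:threshold}
\varepsilon<\varepsilon_1<\max\Big\{\frac{\lambda d_m}{2\sqrt{n_\mcN+n_\mcR}},\ d_m\Big\},
\end{equation}
where $n_\mcN=\max_i|\mcN_i|$ and $n_\mcR=\max_i|\mcR_i|$. The proof takes the potential of each single agent to be nonincreasing, whereas only the total potential is known to be so. We show that the assertion fails even with $\min$ in place of $\max$.

Let $k\ge9$, and take $2k$ paths of $2k-1$ edges. Start from $y_a=0$ and $y_b=1-1/k$. Along each path from $a$, make $k-1$ steps of $1+1/k$ to the right and then $k$ steps of $1-1/k$ to the left, which ends at $y_b$. Every edge has $|e_{ij}|=1/k$. Since $n_\mcN=2k+1<k^2/4$, any $\varepsilon_1$ slightly larger than $1/k$ satisfies \eqref{eq:initial} and lies below both numbers in the maximum in \eqref{eq:threshold}.

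Suppose that the solution is global. Then no edge changes its direction, and $r=y_b-y_a$ stays positive. Number the vertices along each path by $c_i=0,1,\ldots,2k-1$, so that $c_a=0$ and $c_b=2k-1$. An edge $\{i,j\}$ contributes $\operatorname{sgn}(y_j-y_i)-(y_j-y_i)$ to $\dot y_j$, and the opposite to $\dot y_i$. Along each path the signs add up to $-1$ and the steps add up to $r$. Therefore
\[
\frac{d}{dt}\sum_ic_iy_i=(2k-1)(1-r)+2k(-1-r)=-1-(4k-1)r<-1 .
\]
This contradicts Lemma~\ref{lem:bounded}, so the solution ends in a collision in finite time.

Here $|\mcE|=2k(2k-1)+1<4k^2$, so we may also take $\varepsilon_1<2/\sqrt{|\mcE|}$. Thus, for $\lambda=1$, the threshold for $\varepsilon_1$ in Theorem~\ref{thm:wellposed} cannot be doubled.
\end{exa}

\section{Conclusion}
We have proved the convergence of the neighbor point model by elementary means. A cubic polynomial removes the singularity at collisions, and an eigenvalue computation takes the place of the \L ojasiewicz inequality. Well-posedness follows from a bound on the total potential. Both arguments use the symmetry of the neighbor sets. They do not cover the nonsymmetric $k$-nearest neighbor variant tested numerically in~\cite{JJL}, which is in general not a gradient flow.

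\end{document}
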